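# Convergence rates for common fixed point problems under unbounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known rates for quasi-cyclic algorithms under Karamata regularity require each operator to be used at least once every $s$ iterations. The progress they guarantee per sweep through the operators tends to zero as $s$ grows. We ask whether this loss is real for data definable in an o-minimal structure. For projections, proximal maps and gradient steps, we show that it never occurs if and only if the structure is polynomially bounded. In that case, the worst-case rate per sweep over all activation orders is that of the cyclic method. The proof uses Lipschitz stratifications to extend an inequality of Sakai from subspaces to definable data. Conversely, the exponential function defines four convex sets in $\mathbb R^3$ with a Lipschitzian error bound for which the error after $N$ sweeps can exceed a multiple of $e^{-23\sqrt N}$.

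## 1 Introduction

Let $T_1,\dots,T_m$ be $\alpha$-averaged operators on $\mathbb R^n$, $\alpha\in(0,1)$, that have a common fixed point. We study the problem
$$\text{find } x\in F:=\bigcap_{i=1}^m \operatorname{Fix}T_i$$
and the iteration
$$x^{k+1}=\sum_{i=1}^m w_i^kT_i(x^k),\qquad w_i^k\ge0,\qquad \sum_{i=1}^m w_i^k=1. \tag{1.1}$$
The iteration is *quasi-cyclic* if all positive weights are at least some $\nu>0$ and every operator has positive weight somewhere in each window of $s$ iterations. Rates for this case are known under linear regularity [5], Hölder regularity [6] and, in the work of Liu and Lourenço [17], Karamata regularity. The last paper also shows that averaged operators definable in an o-minimal structure are jointly Karamata regular.

The rate in [17, Theorem 3.7] rests on the estimate
$$\max_i\|x^{Ns}-T_ix^{Ns}\|^2\le \frac{2\alpha(1+4\nu s)}{\nu(1-\alpha)}\Big(\operatorname{dist}^2(x^{Ns},F)-\operatorname{dist}^2(x^{(N+1)s},F)\Big). \tag{1.2}$$
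A long window is therefore paid for twice: it takes $s$ iterations, and the progress guaranteed during it is divided by $s$. The first cost is unavoidable. Our question is whether definability, which supplies the error bound in [17], also removes the second.

To make this precise, fix $\nu\in(0,1]$ and assume only that $\sum_k w_i^k=\infty$ for every $i$. Put $k_0=0$ and
$$k_{N+1}:=\min\Big\{l>k_N \;\Big|\; \sum_{k_N\le k<l}w_i^k\ge\nu\ \text{ for all } i\Big\},\qquad d_N:=\operatorname{dist}(x^{k_N},F).$$
We call the iterations from $k_N$ to $k_{N+1}$ a *sweep*. In the quasi-cyclic case $k_N\le Ns$, but in general sweeps may be arbitrarily long. *Does $d_N$ still decrease at the rate guaranteed for the cyclic method?*

Convergence without bounded windows is classical in finite dimensions [1, 7]. A standard way to control long sweeps is to assume regularity of every subfamily, as in [3, 8]. Estimates obtained in this way depend on the subfamilies, whose error bounds may be much worse than that of the whole family.

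The closest earlier work concerns projections onto subspaces. For bounded windows, Sakai [22] proved
$$\|x^l-x^k\|^2\le K\sum_{k\le t<l}\|x^{t+1}-x^t\|^2\qquad(k<l), \tag{1.3}$$
with $K$ depending on $s$. Kirchheim, Kopecká and Müller [11, 12] proved (1.3) for subspaces of $\mathbb R^n$ in any order, with $K$ depending only on $m$ and $n$. They used a function whose gradient is Lipschitz and tangent to all the subspaces. We take this idea from them and construct such functions for definable sets. The construction uses Lipschitz stratifications, which Lai and Song [16] have applied to subgradient sequences of a single function.

### 1.1 Our contributions

- We prove a nonlinear form of (1.3) in every polynomially bounded structure, uniformly in definable families (Theorem 3.3).
- For projections, proximal maps and gradient steps in such a structure, we obtain (1.2) for each sweep with a constant independent of its length (Theorem 3.5). We then determine the worst-case rate over all activation orders (Theorem 3.7).
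- We show that this fails for convex sets defined with the exponential (Theorem 4.1), and for general semialgebraic averaged operators (Theorem 4.3).
- We deduce that insensitivity to delays characterizes polynomially bounded structures (Theorem 5.1).

Section 2 collects the tools, Section 3 proves the rates, Section 4 gives the examples and Section 5 gives the characterization.

## 2 Preliminaries and basic notions from Lipschitz geometry

We write $P_C$ for the projection onto a closed convex set $C$. Following [17, Definition 3.1], a *regularity function* for the $T_i$ over a bounded set $B$ is a nondecreasing $\psi_B:\mathbb R_+\to\mathbb R_+$, regularly varying at $0$ with index in $[0,1]$, such that $\psi_B(0+)=\psi_B(0)=0$ and
$$\operatorname{dist}(x,F)\le\psi_B\big(\max_i\|x-T_ix\|\big)\qquad(x\in B).$$
The error bound is *Lipschitzian* if $\psi_B$ is linear.

**Definability.** All structures are o-minimal expansions of the real field. A structure is *polynomially bounded* if each definable function $\mathbb R\to\mathbb R$ is eventually bounded in absolute value by a power. The semialgebraic sets and the globally subanalytic sets are examples.

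**Theorem 2.1** (Growth dichotomy, [18]). *A structure that is not polynomially bounded defines the exponential function. In a polynomially bounded structure, every positive definable function on $(0,\varepsilon)$ is asymptotic at $0$ to $\kappa t^\rho$ for some $\kappa>0$ and $\rho\in\mathbb R$.*

**Definition 2.2.** An $\alpha$-averaged operator $T$ with a fixed point *has a definable potential* if $T=I-\nabla f$ for a definable $C^1$ function $f$.

In this case $\nabla f$ is monotone and $2\alpha$-Lipschitz, so $f$ is convex and $\operatorname{Fix}T=\arg\min f$. We always normalize $\min f=0$. Examples are projections onto definable closed convex sets, with $f=\frac12\operatorname{dist}^2(\cdot,C)$, and proximal maps of definable closed convex functions, with $f$ the Moreau envelope. Gradient steps on definable smooth convex functions with the usual step sizes also qualify; see [4].

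**Stratifications.** Let $X\subseteq\mathbb R^q$ be closed and definable. A *stratification* is a sequence of closed definable sets
$$\emptyset=X^{-1}\subseteq X^0\subseteq\dots\subseteq X^{\dim X}=X$$
such that each $\mathring X^j:=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. For $x\in\mathring X^j$, let $\Pi_x$ be the orthogonal projection onto the tangent space of $\mathring X^j$ at $x$. A vector field $v$ is *tangent at $x$* if $\Pi_xv(x)=v(x)$.

We only use sets $X$ that have an isolated point, so that $X^0\ne\emptyset$. A *chain* from $x\in\mathring X^j$, $j\ge1$, is a sequence $y^0=x,y^1,\dots,y^p$ built as follows. If $y^\ell\in\mathring X^{e_\ell}$ with $e_\ell\ge1$, then $y^{\ell+1}$ is a point of $X^{e_\ell-1}$ nearest to $x$. The chain stops when $y^p\in X^0$. Put
$$\delta_\ell:=\|x-y^{\ell+1}\|,\qquad Q_0:=I,\qquad Q_\ell:=\Pi_{y^1}\cdots\Pi_{y^\ell}.$$
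Then $p\le q$ and $0<\operatorname{dist}(x,X^{j-1})=\delta_0\le\dots\le\delta_{p-1}$.

**Theorem 2.3** (Lipschitz stratifications, [9, Theorem 1.3.5]). *In a polynomially bounded structure, such a set $X$ has a stratification and a constant $\Gamma\ge1$ with the following property. For every chain from $x\in\mathring X^j$, every $0\le\ell<p$ and every $x'\in\mathring X^j$ with $\|x-x'\|\le\delta_0$,*
$$\|(I-\Pi_x)Q_\ell\|\le\Gamma\frac{\delta_0}{\delta_\ell},\qquad \|(\Pi_x-\Pi_{x'})Q_\ell\|\le\Gamma\frac{\|x-x'\|}{\delta_\ell}. \tag{2.1}$$
*For a definable family of such sets of equal dimension, the stratifications can be chosen to form a definable family with a single $\Gamma$.*

These are special cases of Mostowski's conditions [19]; see also [20, 21]. They follow from [9, Definition 1.3.3(3)] with $c=2$. Our chains and their initial segments are plain chains in the sense of [9], because $\operatorname{dist}(x,X^i)=\delta_\ell$ for $e_{\ell+1}\le i<e_\ell$.

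**Theorem 2.4** (Quasi-convex decomposition, [15, Section 1]; see also [13]). *For every definable set there is $M\ge1$ and a partition into finitely many definable pieces such that any two points $x,y$ of a piece are joined within it by an arc of length at most $M\|x-y\|$. In a definable family, $M$ and the number of pieces can be bounded uniformly.*

Finally, we need the $C^{1,1}$ Whitney extension theorem for jets with zero values.

**Theorem 2.5** (See [23]). *Let $E\subseteq\mathbb R^q$ and let $W:E\to\mathbb R^q$ be $A$-Lipschitz. Suppose that $|\langle W(x),y-x\rangle|\le A\|y-x\|^2$ for all $x,y\in E$. Then there is $\eta\in C^1(\mathbb R^q)$ with $\eta=0$ and $\nabla\eta=W$ on $E$, such that $\nabla\eta$ is $c_qA$-Lipschitz. Here $c_q$ depends only on $q$.*

## 3 A displacement inequality and convergence rates

Throughout this section, the structure is polynomially bounded.

### 3.1 The displacement inequality

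Let $X$ be stratified as in Theorem 2.3. Our first lemma is the usual step in extending Lipschitz vector fields [19, 21]. We include the proof to track the constant.

**Lemma 3.1.** *Let $v:\mathbb R^q\to\mathbb R^q$ be $L$-Lipschitz and tangent at every point of $X^{j-1}$. Then $W(x):=(I-\Pi_x)v(x)$ is $4q\Gamma L$-Lipschitz on $X^j$.*

*Proof.* For $j=0$ we have $W=v$. Let $j\ge1$ and take a chain from $x\in\mathring X^j$. Tangency gives $Q_\ell v(y^{\ell+1})=Q_{\ell+1}v(y^{\ell+1})$ and $v(y^p)=0$. Hence
$$v(x)=\sum_{\ell=0}^{p-1}Q_\ell\big(v(y^\ell)-v(y^{\ell+1})\big).$$
Since $\|y^\ell-y^{\ell+1}\|\le2\delta_\ell$, (2.1) yields
$$\|W(x)\|\le2q\Gamma L\operatorname{dist}(x,X^{j-1}),\qquad \|(\Pi_x-\Pi_{x'})v(x)\|\le2q\Gamma L\|x-x'\|, \tag{3.1}$$
the second for $x'\in\mathring X^j$ with $\|x-x'\|\le\operatorname{dist}(x,X^{j-1})$. The first also holds on $X^{j-1}$, where $W=0$.

Now let $x,x'\in X^j$. If both are within distance $\|x-x'\|$ of $X^{j-1}$, apply the first bound to each. Otherwise we may assume $\|x-x'\|<\operatorname{dist}(x,X^{j-1})$, so both points lie in $\mathring X^j$. Then
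$$W(x)-W(x')=(\Pi_{x'}-\Pi_x)v(x)+(I-\Pi_{x'})(v(x)-v(x'))$$
has norm at most $(2q\Gamma+1)L\|x-x'\|$. ∎

To sum along an orbit of uncontrolled length, we need a tangent field that is also a gradient.

**Proposition 3.2** (Tangent gradients). *There is $L>0$ such that, for all $a,b\in\mathbb R^q$, some $\Phi\in C^1(\mathbb R^q)$ satisfies:*

1. *$\Phi(b)-\Phi(a)=\|b-a\|^2$;*
2. *$\nabla\Phi$ is $L$-Lipschitz;*
3. *$\nabla\Phi$ is tangent at every point of $X$.*

*One $L$ serves for all members of a family as in Theorem 2.3.*

*Proof.* We may assume $a\ne b$. Apply Theorem 2.4 to each $\mathring X^j$, and list all the pieces as $S_1,\dots,S_J$ in order of nondecreasing $j$. Put $Y_r:=S_1\cup\dots\cup S_r$ and $Y_0:=\emptyset$.

We construct functions $\Phi_r$ that satisfy item 1 and whose gradients are $L_r$-Lipschitz, vanish at $a$ and $b$, and are tangent on $Y_r$. Start with
$$\Phi_0(x):=\frac{\|b-a\|^2}{2}\Big(1-\cos\frac{\pi\langle x-a,b-a\rangle}{\|b-a\|^2}\Big),\qquad L_0:=\frac{\pi^2}{2}.$$

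Suppose $\Phi_r$ is given, and let $S:=S_{r+1}\subseteq\mathring X^j$. Then $X^{j-1}\subseteq Y_r\subseteq X^j$. By Lemma 3.1, $W(x):=(I-\Pi_x)\nabla\Phi_r(x)$ is $A$-Lipschitz on $X^j$, where $A:=4q\Gamma L_r$. It vanishes on $Y_r$, and
$$\|W(x)\|\le\|\nabla\Phi_r(x)\|\le L_r\min\{\|x-a\|,\|x-b\|\}.$$
Setting $W(a)=W(b)=0$ therefore gives an $A$-Lipschitz map on $E:=Y_r\cup S\cup\{a,b\}$ that vanishes on $E\setminus S$.

We claim that
$$|\langle W(x),y-x\rangle|\le AM^2\|y-x\|^2\qquad(x,y\in E).$$
If $x\notin S$ or $y\notin S$, then $\|W(x)\|\le A\|y-x\|$ and the claim follows. Otherwise, join $x$ to $y$ in $S$ by a unit-speed arc $\gamma$ of length $\tau\le M\|y-x\|$. For almost every $t$, the vector $\gamma'(t)$ is tangent to $\mathring X^j$, so it is orthogonal to $W(\gamma(t))$. Thus
$$|\langle W(x),y-x\rangle|=\Big|\int_0^\tau\langle W(x)-W(\gamma(t)),\gamma'(t)\rangle\,dt\Big|\le\frac{A\tau^2}{2},$$
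which proves the claim.

Let $\eta$ be given by Theorem 2.5, and put $\Phi_{r+1}:=\Phi_r-\eta$. Values and gradients on $Y_r\cup\{a,b\}$ are unchanged, while $\nabla\Phi_{r+1}(x)=\Pi_x\nabla\Phi_r(x)$ on $S$. We may take $L_{r+1}:=(1+4qc_q\Gamma M^2)L_r$.

The function $\Phi_J$ has the required properties, and $L_J$ depends only on $q,\Gamma,M,J$. ∎

The next theorem requires neither convexity nor a common minimizer.

**Theorem 3.3** (Displacement inequality). *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R_+$ be definable with $2$-Lipschitz gradients. There is $K>0$ such that every sequence of the form (1.1) with $T_i=I-\nabla f_i$ satisfies*
$$\|x^l-x^k\|^2\le K\sum_{k\le t<l}\ \sum_{i=1}^m w_i^tf_i(x^t)\qquad(k<l). \tag{3.2}$$
*One $K$ serves for all members of a definable family of such tuples.*

*Proof.* The descent lemma and $f_i\ge0$ give $\|\nabla f_i\|^2\le4f_i$. Hence $g_i:=\sqrt{f_i}$ is $1$-Lipschitz. Put $g_0:=0$ and
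$$X:=\{(0,-1)\}\cup\bigcup_{i=0}^m\operatorname{graph}g_i\subseteq\mathbb R^n\times\mathbb R.$$
This set is closed, definable and $n$-dimensional, and it has an isolated point. Apply Proposition 3.2 with $a=(x^k,0)$ and $b=(x^l,0)$. Write $\nabla\Phi=(V,U)$, with $U$ scalar, and let $\varphi:=\Phi(\cdot,0)$.

Almost every $x\in\mathbb R^n$ lies outside the projection of $X^{n-1}$ and is a point of differentiability of every $g_i$. Fix such an $x$. Near $(x,g_i(x))$, the graph of $g_i$ lies in $\mathring X^n$. The tangent space of $\mathring X^n$ there contains $\{(h,\langle\nabla g_i(x),h\rangle)\mid h\in\mathbb R^n\}$, and equals it by dimension. Tangency of $\nabla\Phi$ gives
$$U(x,g_i(x))=\langle V(x,g_i(x)),\nabla g_i(x)\rangle,\qquad U(x,0)=0.$$
Consequently,
$$|\langle\nabla\varphi(x),\nabla g_i(x)\rangle|\le|U(x,g_i(x))-U(x,0)|+\|V(x,g_i(x))-V(x,0)\|\le2Lg_i(x).$$
Multiplying by $2g_i(x)$ and using continuity, we obtain
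$$|\langle\nabla\varphi,\nabla f_i\rangle|\le4Lf_i\quad\text{on }\mathbb R^n.$$

Let $e_t:=\sum_iw_i^tf_i(x^t)$. By convexity of the squared norm, $\|x^{t+1}-x^t\|^2\le4e_t$. Therefore
$$\varphi(x^{t+1})-\varphi(x^t)\le\langle\nabla\varphi(x^t),x^{t+1}-x^t\rangle+\frac L2\|x^{t+1}-x^t\|^2\le6Le_t.$$
Summing over $k\le t<l$ gives (3.2) with $K=6L$. A definable family of tuples yields a definable family of sets $X$, which proves the last assertion. ∎

Taking $f_i=\frac12\operatorname{dist}^2(\cdot,C_i)$ gives the following extension of [11, 12].

**Corollary 3.4.** *For nonempty closed convex definable sets $C_1,\dots,C_m$, there is $K$ such that (1.3) holds for every sequence $x^{k+1}=P_{C_{i_k}}(x^k)$. For semialgebraic sets, $K$ depends only on $m$, $n$ and the number and degrees of the defining polynomials.*

### 3.2 A general rate per sweep

For a regularity function $\psi_B$, let $\psi_B^-(u):=\inf\{t\ge0\mid\psi_B(t)\ge u\}$.

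**Theorem 3.5.** *Suppose the $T_i$ have definable potentials $f_i$. Let $K$ be as in Theorem 3.3 and put $c:=4(K+\nu^{-1})/(1-\alpha)$. For every starting point, every choice of weights and every $N$,*
$$\max_i\|x^{k_N}-T_ix^{k_N}\|^2\le4\max_if_i(x^{k_N})\le c\,(d_N^2-d_{N+1}^2). \tag{3.3}$$
*If $\psi_B$ is a regularity function over a set $B$ containing the iterates, then $d_N=0$ or*
$$\int_{d_N}^{d_0}\frac{2u\,du}{\psi_B^-(u)^2}\ge\frac Nc. \tag{3.4}$$

*Proof.* For $z\in F$, let $D:=\|x-z\|^2-\|T_ix-z\|^2$. Averagedness gives $\|\nabla f_i(x)\|^2\le\alpha D/(1-\alpha)$. By convexity,
$$2f_i(x)\le2\langle\nabla f_i(x),x-z\rangle=D+\|\nabla f_i(x)\|^2\le\frac D{1-\alpha}.$$
With $e_t$ as above, it follows that
$$\|x^{t+1}-z\|^2\le\|x^t-z\|^2-2(1-\alpha)e_t. \tag{3.5}$$
Let $E_N:=\sum_{k_N\le t<k_{N+1}}e_t$. Taking $z=P_F(x^{k_N})$ and summing gives
$$2(1-\alpha)E_N\le d_N^2-d_{N+1}^2.$$

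Fix $i$. Its weights sum to at least $\nu$ during the sweep, so $f_i(x^t)\le E_N/\nu$ for some $t$ in the sweep. Theorem 3.3 gives $\|x^t-x^{k_N}\|^2\le KE_N$. Since $\sqrt{f_i}$ is $1$-Lipschitz,
$$f_i(x^{k_N})\le\big(\sqrt{E_N/\nu}+\sqrt{KE_N}\big)^2\le2(K+\nu^{-1})E_N.$$
Together with $\|\nabla f_i\|^2\le4f_i$, this proves (3.3).

If $d_N>0$, the error bound and (3.3) give $0<\psi_B^-(d_N)^2\le c(d_N^2-d_{N+1}^2)$. As $\psi_B^-$ is nondecreasing, the integral of $2u/\psi_B^-(u)^2$ over $[d_{N+1},d_N]$ is at least $1/c$. Summation gives (3.4). ∎

**Remark 3.6.** The passage from (3.3) to (3.4) is the integration argument of [17]. The new point is that $c$ does not depend on the lengths of the sweeps, although we have no explicit value for it. For fixed operators, the iteration bound from (1.2) is of order $s^2$ in the window length, while that from (3.3) is of order $s$. If the $N$-th sweep has length $N^2$, the reciprocals of the constants in (1.2) are summable, so that estimate gives no rate at all. Theorem 3.5 still applies.

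### 3.3 Exact rates from the index of regular variation

Keep the assumptions of Theorem 3.5. Let $B\not\subseteq F$ be a closed ball centered at a point of $F$. By (3.5), orbits starting in $B$ stay in $B$. Define
$$\chi(t):=\max\{\operatorname{dist}(y,F)\mid y\in B,\ \max_if_i(y)\le t^2\}.$$
This function is definable, and it tends to $0$ with $t$ by compactness. The function $\max_i\sqrt{f_i}$ is at most $\operatorname{dist}(\cdot,F)$ and takes all small positive values on $B$. So $\chi(t)\ge t$ for small $t$, and Theorem 2.1 gives
$$\chi(t)\sim\kappa t^\rho,\qquad\rho\in(0,1].$$
For projections, $\rho$ is the index of the smallest regularity function over $B$; compare [17, Theorem 5.10].

**Theorem 3.7.** *Let $\mathcal R(N)$ be the supremum of $d_N$ over all $x^0\in B$ and all choices of weights. Let $\mathcal R_{\rm cyc}(N)$ be the supremum over $x^0\in B$ for the cyclic method.*

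1. *If $\rho=1$, then $\mathcal R(N)$ decays at least geometrically.*
2. *If $\rho<1$, then $\mathcal R(N)$ and $\mathcal R_{\rm cyc}(N)$ both lie between positive multiples of $N^{-\rho/(2(1-\rho))}$ for all $N\ge1$.*

*Proof.* Since $\chi$ is bounded, $\chi(t)\le\kappa't^\rho$ for some $\kappa'$ and all $t\ge0$. By (3.3), there is $\sigma>0$, independent of the orbit, such that
$$d_N^2-d_{N+1}^2\ge\sigma d_N^{2/\rho}.$$
This proves item 1. For $\rho<1$, put $p:=(1-\rho)/\rho$. Convexity of $t\mapsto t^{-p}$ gives $d_{N+1}^{-2p}-d_N^{-2p}\ge p\sigma$ as long as $d_{N+1}>0$. Hence
$$\mathcal R_{\rm cyc}(N)\le\mathcal R(N)\le(p\sigma N)^{-1/(2p)}.$$

For the lower bound, take any $x,y$ and put $u=\nabla f_i(x)$, $v=\nabla f_i(y)$. Since $f_i\ge0$ is convex with $2\alpha$-Lipschitz gradient, we have $\|\nabla f_i\|^2\le4\alpha f_i$ and
$$\langle u,x-y\rangle\ge f_i(x)-f_i(y)+\frac{\|u-v\|^2}{4\alpha}\ge\frac{\|u\|^2+\|u-v\|^2}{4\alpha}-f_i(y).$$
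Therefore
$$\|T_ix-y\|^2-\|x-y\|^2\le2f_i(y)+\frac{\|u\|\|v\|-(1-\alpha)\|u\|^2}{\alpha}\le\frac{3f_i(y)}{1-\alpha}.$$
Start the cyclic method at a point $y$ attaining $\chi(t)$. Then $k_N=mN$, and so
$$d_N\ge\chi(t)-t\sqrt{3mN/(1-\alpha)}.$$
Choose $t=\varepsilon N^{-1/(2(1-\rho))}$. For a sufficiently small fixed $\varepsilon>0$, the right-hand side is at least a positive multiple of $N^{-\rho/(2(1-\rho))}$. ∎

## 4 Examples

Both examples have a global Lipschitzian error bound, so every quasi-cyclic iteration converges linearly [6]. We apply one operator at a time. A sweep then ends as soon as every operator has been used.

### 4.1 Four convex sets defined with the exponential

We turn the iterate around the solution at little cost by alternating between two nearly coincident sets. This mechanism is familiar from divergence examples in Hilbert space [10, 14]. Here it comes from a continuously varying exponent, which is also the standard obstruction to Lipschitz stratification, due to Parusiński (see [20]).

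Identify $\mathbb R^2$ with $\mathbb C$. Let $t_0:=\arcsin(1/5)<\pi/12$ and $n_t:=(\sin t,-\cos t)=-\mathrm ie^{\mathrm it}$. Define
$$h(y):=\max_{t_0\le t\le\pi-t_0}\langle n_t,y\rangle_+^{\,3-\cos t}=\max\big\{\langle u,y\rangle_+^{\,3+u_2}\;\big|\;\|u\|=1,\ u_1\ge1/5\big\}.$$
This function is finite and convex. The second formula shows that it is definable from the exponential. Put
$$H:=\mathbb C\times\{0\},\qquad C_0:=\{(y,\tau)\in\mathbb C\times\mathbb R\mid\operatorname{Im}y\ge0,\ \tau\ge h(y)\}.$$
Let $C_1$ and $C_2$ be the rotations of $C_0$ about the vertical axis by $2\pi/3$ and $4\pi/3$.

**Theorem 4.1.** *The sets $H,C_0,C_1,C_2$ meet only at the origin and have a global Lipschitzian error bound. There is a sequence of projections onto them, using each set infinitely often, for which*
$$d_N\ge\exp\big(-101-23\sqrt N\big)\qquad\text{for all }N.$$

*Proof.* All four sets contain the origin. Each $C_j$ lies over a half-plane, and any $y\ne0$ makes an angle of at most $\pi/3$ with the outer normal of one of these half-planes. Thus $|y|\le2\max_j\operatorname{dist}((y,\tau),C_j)$. Also $|\tau|=\operatorname{dist}((y,\tau),H)$. This proves the first assertion.

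*One pair of projections.* Write $\Lambda(x):=\ln(1/|x|)$, and suppose that
$$0<|x|\le e^{-100},\qquad\arg x\in[\pi/6,5\pi/6]. \tag{4.1}$$
Let $y$ minimize $|y-x|^2+h(y)^2$ over $\mathbb C$. Then $r:=|y|\le|x|$, and $x=y+h(y)v$ for some $v\in\partial h(y)$. The set $\partial h(y)$ is the convex hull of the vectors
$$(3-\cos t)\,\langle n_t,y\rangle_+^{\,2-\cos t}\,n_t$$
over those $t$ that attain $h(y)$. Hence $|v|\le4r$. Since $h(y)\le r^2$, we get $|x-y|\le4r^3$.

It follows that $y\ne0$ and $\theta:=\arg y\in[\pi/12,11\pi/12]$. In particular $\operatorname{Im}y>0$, so
$$P_HP_{C_0}(x,0)=(y,0).$$

We have $\langle n_t,y\rangle=r\sin(t-\theta)$ and $t_0<\theta<\pi-t_0$. So $h(y)>0$, and each $t$ attaining $h(y)$ minimizes
$$G(t):=(3-\cos t)\big(\Lambda(y)-\ln\sin(t-\theta)\big)$$
over $(\theta,\pi-t_0]$. At such a point,
$$0\ge G'(t)\ge\frac{\Lambda(y)}5-\frac4{t-\theta}.$$
Thus $0<t-\theta\le20/\Lambda(y)\le1/5$, and consequently
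$$\frac xy=1+\varepsilon\sin\beta-\mathrm i\varepsilon\cos\beta\quad\text{for some}\quad0<\varepsilon\le4r^2,\quad0<\beta\le\frac{20}{\Lambda(y)}.$$
Taking arguments and moduli, we find
$$\frac\varepsilon2\le\arg y-\arg x\le\varepsilon,\qquad0\le\Lambda(y)-\Lambda(x)\le\varepsilon\Big(\beta+\frac\varepsilon2\Big)\le\frac{21\varepsilon}{\Lambda(y)}.$$
So the argument strictly increases, and
$$\Lambda(y)^2-\Lambda(x)^2\le84(\arg y-\arg x). \tag{4.2}$$

*The order of the projections.* Start at $(e^{-100+\mathrm i\pi/6},0)$ and apply $P_HP_{C_0}$ until the argument exceeds $5\pi/6$. This takes finitely many steps. Otherwise, monotonicity of the modulus and the argument, together with (4.2), would give a limit satisfying (4.1). That limit would be fixed by $P_HP_{C_0}$, contradicting the strict increase of the argument.

At the end of this phase the argument lies in $(5\pi/6,11\pi/12]$. After rotation by $-2\pi/3$, condition (4.1) holds again. We may therefore repeat the construction with $C_1$, then $C_2$, then $C_0$, and so on.

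After $3N$ phases, at least $N$ sweeps are complete and the argument has increased by at most $2\pi N+1$. Distances to the origin do not increase, so (4.2) gives
$$\ln^2(1/d_N)\le10^4+84(2\pi N+1)\le(101+23\sqrt N)^2.\qquad∎$$

**Remark 4.2.** Three sets cannot give such an example. Delete consecutive repetitions from a sweep. Some three consecutive projections are then distinct, and the iterate after the middle one is within $(d_N^2-d_{N+1}^2)^{1/2}$ of all three sets. An error bound with constant $\kappa$ gives $d_{N+1}^2\le\kappa^2(d_N^2-d_{N+1}^2)$, which is a linear rate.

### 4.2 A semialgebraic operator without a potential

The next example shows that Theorem 3.5 does not extend to all definable averaged operators. Here the starting point depends on $N$.

**Theorem 4.3.** *There are three semialgebraic $\frac12$-averaged operators on $\mathbb R^4$, with a global Lipschitzian error bound, that have the following property. For each $N\ge1$, some starting point of norm at most $2$ and some activation order give $d_N\ge\frac12(40N)^{-4}$.*

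*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $D$ be the closed unit disc and let $b(a):=a-a^{3/2}$. On
$$\Omega:=\{((1+a)u,\xi)\mid|u|=1,\ |\xi|\le a\le1\}$$
define
$$R((1+a)u,\xi):=\big((1+b(a))u,\ (1-|\xi|^{1/2})u\xi\big).$$

We first show that $R$ is nonexpansive. For $x,x'\in\Omega$, write $\xi=r\zeta$ and $\xi'=r'\zeta'$ with $|\zeta|=|\zeta'|=1$, and assume $r\ge r'\ge0$. Put
$$U:=|u-u'|,\qquad Z:=|\zeta-\zeta'|,\qquad\lambda:=(1-\sqrt r)(1-\sqrt{r'}).$$
We use the identity $|tu-t'u'|^2=(t-t')^2+tt'|u-u'|^2$ in each coordinate. Since $b$ is $1$-Lipschitz on $[0,1]$, it gives
$$\|x-x'\|^2-\|Rx-Rx'\|^2\ge a^{3/2}U^2+rr'\big(Z^2-\lambda(Z+U)^2\big).$$
If $r=0$, the right-hand side is nonnegative. If $r>0$, then $1-\lambda\ge\sqrt r$, and minimizing over $Z$ gives
$$Z^2-\lambda(Z+U)^2\ge-\frac{\lambda U^2}{1-\lambda}\ge-\frac{U^2}{\sqrt r}.$$
The right-hand side is then at least $(a^{3/2}-r^{3/2})U^2\ge0$.

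By the definable Kirszbraun theorem [2], a semialgebraic nonexpansive map on a subset of $\mathbb R^4$ has a semialgebraic nonexpansive extension to $\mathbb R^4$. Extend $R$ in this way and put $T_1:=(I+R)/2$. Its fixed point set is convex and contains $\partial D\times\{0\}$, so it contains $D\times\{0\}$.

Let $T_2,T_3$ be the projections onto $C_\pm:=\{p_\pm\le0\}$, where
$$p_\pm(w,\xi):=|\operatorname{Im}\xi|+\tfrac14\operatorname{dist}(w,D)\mp\operatorname{Re}\xi.$$
Then $F=D\times\{0\}$. The functions $p_\pm$ are convex and $2$-Lipschitz, and $\max\{p_+,p_-\}\ge\frac14\operatorname{dist}(\cdot,F)$. Hence the error bound holds with constant $8$.

Let $\omega:=1/(40N)$, and iterate $T_1$ from $((1+\omega^4)e^{\mathrm i\omega},\omega^4)$. Each step keeps $u=e^{\mathrm i\omega}$, replaces $a$ by $a-a^{3/2}/2$, and multiplies $\xi$ by
$$\mu=\tfrac12\big(1+(1-|\xi|^{1/2})e^{\mathrm i\omega}\big).$$
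We have $|\mu\xi|\le|\xi|-|\xi|^{3/2}/2$, and $t-t^{3/2}/2$ is increasing on $[0,1]$. So the orbit stays in $\Omega$, with $|\xi|\le a\le\omega^4$.

It follows that $|\mu-\cos(\omega/2)e^{\mathrm i\omega/2}|\le\omega^2/2$. Therefore $|\mu|\ge1-\omega^2$ and $\arg\mu\in[\omega/3,\omega]$. During the first $\omega^{-2}/2$ steps, Bernoulli's inequality gives $|\xi|\ge\omega^4/2\ge a/2$. Over these steps, $\arg\xi$ increases by at least $1/(6\omega)>2\pi N$.

Whenever $\arg\xi$ first passes a multiple of $\pi$, it is within $\omega$ of that multiple. At that moment $|\operatorname{Re}\xi|-|\operatorname{Im}\xi|\ge|\xi|/2\ge a/4$, so the iterate lies in $C_-$ or $C_+$, alternately. Insert the corresponding projection, which leaves the iterate unchanged. This completes $N$ sweeps while the distance to $F$ is still at least $\omega^4/2$. Afterwards, continue cyclically. ∎

## 5 Delays and polynomially bounded o-minimal structures

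We can now express the growth dichotomy in terms of algorithms.

**Theorem 5.1.** *For an o-minimal structure on the real field, the following are equivalent.*

1. *The structure is polynomially bounded.*
2. *Every finite family of definable closed convex sets with a common point satisfies Sakai's inequality (1.3), with one constant for all starting points and all orders of projection.*
3. *For every finite family of averaged operators with definable potentials and a common fixed point, and every $\nu\in(0,1]$, inequality (3.3) holds with one constant for all starting points and all weights.*
4. *For any four definable closed convex sets in $\mathbb R^3$ with a common point and a global Lipschitzian error bound, every sequence of projections using each set infinitely often satisfies $d_N=O(\theta^N)$ for some $\theta\in(0,1)$.*

*Proof.* Item 1 implies item 2 by Corollary 3.4, and item 3 by Theorem 3.5.

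Inequality (3.3) and an error bound with constant $\kappa$ give $d_N^2\le c\kappa^2(d_N^2-d_{N+1}^2)$. So item 3 implies item 4. Item 2 implies item 4 in the same way: the proof of (3.3) uses definability only through (3.2), which for sequences of projections is (1.3) up to a factor of $2$.

Finally, suppose that item 1 fails. By Theorem 2.1, the structure defines the exponential function, and hence the four sets of Theorem 4.1. So item 4 fails. ∎

The lower bound in Theorem 4.1 still decays faster than every power of $N$. We do not know whether, in an arbitrary o-minimal structure, a Lipschitzian error bound forces each individual sequence of projections to converge that fast.
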